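# THE SIZE OF THE PROFILE IN MINIMUM MEDIAN RESIDUAL FITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ points $(x_i,y_i)$ with $x_i\in\mathbb R^k$, we study the function of the slope that remains when the median absolute residual is minimized over the intercept. This *profile* is piecewise linear. For points in the plane ($k=1$) we show that the largest possible number of pieces is $\Theta(n^2\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Thus the pieces cannot always be listed in quadratic time, although the minimum can be found in quadratic time. For every fixed $k$ the largest possible number is $\Theta(n^{2k}\alpha(n))$. The examples can be taken in general position.

## 1 INTRODUCTION

Given $n$ points $(x_i,y_i)\in\mathbb R^k\times\mathbb R$, the least median of squares fit of Rousseeuw [12] minimizes
$$f(a,\beta)=\operatorname{median}_i\,|y_i-a-\beta\cdot x_i|.$$
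The median is the $h$-th smallest value, $h=\lfloor n/2\rfloor+1$. For a fixed slope the problem is easy. Put $z_i(\beta)=y_i-\beta\cdot x_i$ and sort these numbers as $z_{(1)}\le\dots\le z_{(n)}$. The best intercept is the midpoint of a shortest interval containing $h$ of them, a *shortest half*. Its length is
$$g(\beta)=\min_j w_j(\beta)=2\min_a f(a,\beta),\qquad w_j=z_{(j+h-1)}-z_{(j)}. \tag{1}$$
We call $g$ the **profile**. A **piece** of $g$ is a connected component of the set of slopes near which $g$ is affine. Our question is how many pieces there can be.

The question comes from Steele and Steiger [14]. For $k=1$, their Algorithm 1 evaluates $g$ at the $\binom n2$ slopes determined by pairs of points. Their "wedge trick" tries to dispose at once of a whole interval of slopes over which the same two points bound the shortest half. They end such an interval when a third point reaches the boundary of the half, which can happen only at one of those $\binom n2$ slopes. But a half may also stop being shortest because a different half overtakes it. We show that these jumps can outnumber the slopes by an unbounded factor, and we find the exact order of the number of pieces in every fixed dimension.

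> **Theorem.** Fix $k\ge1$. The profile of any $n$ points has $O(n^{2k}\alpha(n))$ pieces. For every sufficiently large $n$ there is a nonempty open set of $n$-point data whose profiles have $\Omega(n^{2k}\alpha(n))$ pieces. The constants depend only on $k$.

Earlier work concerns the minima of $f$. Steele and Steiger exhibited quadratically many local minima in the plane. Krivulin [10] gave an exact count, of order $n^{k+1}$, for nondegenerate data. After the sweep algorithms of Souvaine and Steele [13], Edelsbrunner and Souvaine [6] found the planar fit in time $O(n^2)$. Erickson, Har-Peled and Mount [7] obtained randomized time $O(n^{k+1}\log n)$ in general. By the Theorem, no method that lists the pieces of the profile can match these times, and for $k\ge2$ it falls short by a power of $n$. The Theorem is a worst-case statement about the whole profile. It gives no lower bound for finding the minimum alone.

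In the plane, two bounds follow quickly from known ideas. Taking two translated copies of a point set, as in the reductions of [7], gives $\Omega(n^2)$ pieces. The theorem of Hart and Sharir [9] on lower envelopes of segments gives $O(n^2\alpha(n))$. Wiernik and Sharir [15] showed that the factor $\alpha$ is needed for freely chosen segments. Their example has been repeated to give product bounds elsewhere, for instance for Minkowski sums [8]. The difficulty here is that about $n^2$ segments must be put in position using only $2n$ coordinates.

For $k\ge2$ the upper bound also needs an argument. An envelope of $N$ simplices in $\mathbb R^{k+1}$ has complexity $O(N^k\alpha(N))$ [11, 4]. However, for data in general position the functions $w_j$ have $\Omega(n^{k+1})$ affine parts altogether, so this gives far too much.

In what follows, $\alpha(n)$ is the inverse Ackermann function. We use only that it is nondecreasing and unbounded, and that taking a logarithm of its argument changes it by $O(1)$. Our examples are first built with degeneracies and then perturbed.

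## 2 STRUCTURE AND THE PLANAR EXAMPLE

We need a way to count pieces that survives perturbation. A **cap** of a function $F$ is a compact box $J$, together with an affine function $\varphi$, such that $F=\varphi$ on a nonempty open subset of $J$ and $F<\varphi$ on the boundary of $J$. Caps are called disjoint if their interiors are.

It is also convenient to treat the two ends of the half separately. Let $A$ and $B$ be lists of affine functions with the same length $\nu$. Sort each list at the point $\beta$, and define the **gap** of the pair by
$$D(\beta)=\min_{1\le r\le\nu}\big(B_{(r)}(\beta)-A_{(r)}(\beta)\big).$$

> **Reduction Lemma.** Let $D_1,\dots,D_b$ be the gaps of pairs of lists of affine functions on $\mathbb R^k$, with lengths $\nu_1+\dots+\nu_b\le n/2$. If $\min_d D_d$ has $N$ disjoint caps, then there is a nonempty open set of $n$-point data whose profiles have at least $N$ pieces.

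**Proof:** Work in a compact box containing all the caps, and call the pairs $(A_d,B_d)$. Add a pair $(A_0,B_0)$ of lists of constants, with a very large gap, to bring the total length to $\lfloor n/2\rfloor$. Add $dH_0$ to every member of $A_d$ and $B_d$, and then add $H$ to every member of every $B_d$. If $H_0$ is large and $H$ is much larger, the lists occur in the order
$$A_0,\dots,A_b,\ B_0,\dots,B_b.$$
If $n$ is odd, add one constant far above them all. Every affine function has the form $y-\beta\cdot x$, so we have specified $n$ data points. Since $h-1=\lfloor n/2\rfloor$, equation (1) gives $g=H+\min_{d\ge1}D_d$ in the box. Thus $g$ has $N$ disjoint caps.

Let $(J,\varphi)$ be one of them. Choose a small closed ball inside $J$ on which $g=\varphi$, and on which no difference $z_q-z_p$ meets $\varphi$ unless it is identically $\varphi$. Perturb the data slightly, and use primes for the new functions. Then $g'$ is uniformly close to $g$ on $J$.

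Take a piece of $g'$ that meets the ball. On it $g'=z'_q-z'_p$ for some $p,q$, and the choice of the ball forces $z_q-z_p\equiv\varphi$. Therefore $g'<z'_q-z'_p$ on the boundary of $J$, so the piece lies in the interior of $J$. Different caps give different pieces. ■

The raw material for the example is a small system of segments whose slopes satisfy certain congruences. We obtain it from two published results.

* (Wiernik and Sharir [15].) There are $m$ segments in the plane and $\Omega(m\alpha(m))$ abscissas, none that of an endpoint, such that the lowest segment over each abscissa is unique and differs from the lowest segment over the next.
* (Basu, Pollack and Roy [2].) Suppose a system of strict polynomial inequalities in $v$ variables, of degree at most 2 and with bounded integer coefficients, has a real solution. Then it has a rational solution whose numerators and denominators have $2^{O(v)}$ bits.

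> **Seed Lemma.** For every sufficiently large $m$ there are distinct primes $\pi_1,\dots,\pi_m>4m$ and segments
> $$y=\sigma_s\xi+c_s,\qquad \xi_s^-\le\xi\le\xi_s^+\qquad(s=1,\dots,m),$$
> with $0<\xi_s^-<\xi_s^+<1$, such that:
>
> (i) each $\sigma_s$ is a positive integer, at most $2^{2^{O(m^2)}}$;
>
> (ii) $\sigma_s\equiv s\pmod m$, $\ \sigma_s\equiv1\pmod{\pi_s}$, and $\sigma_s\equiv0\pmod{\pi_{s'}}$ for $s'\ne s$;
>
> (iii) the lower envelope has $\lambda=\Omega(m\alpha(m))$ disjoint caps, none containing any $\xi_s^\pm$.

**Proof:** Scale the Wiernik–Sharir segments to lie over $(0,1)$, and keep $\Lambda=\Omega(m\alpha(m))$ of the abscissas, with $\Lambda\le m^2$. Regard the slopes, intercepts, endpoints and abscissas as $O(m^2)$ unknowns. Strict inequalities of degree at most 2 express the following: the segments lie over $(0,1)$; the abscissas keep their order; each abscissa keeps its position relative to each endpoint; and the same segment is lowest over it. Take a rational solution from [2]. Its entries and a common denominator $E$ are at most $2^{2^{O(m^2)}}$ in size. Each lowest segment is lowest by a margin of at least $E^{-2}$.

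Let the $\pi_s$ be the first $m$ primes above $4m$, and put $\Pi=m\pi_1\cdots\pi_m$. Bertrand's postulate gives $\Pi\le2^{O(m^2)}$. Multiply all slopes and intercepts by $E^2\Pi$. The slopes become multiples of $\Pi$, and the margins become at least $\Pi$. Add a common multiple of $\Pi$ to make the slopes positive. Then add to each slope the integer in $[0,\Pi)$ that the Chinese remainder theorem prescribes for (ii). This last step raises each height by less than $\Pi$, so the lowest segments are unchanged. We have (i) and (ii).

The endpoints cut $(0,1)$ into at most $2m+1$ open intervals. On each, the envelope is either undefined or concave. These concave functions have at least $\Lambda$ linear parts in all. Discard the first and last part in each interval, and keep every second one of those remaining. Slightly enlarged, they are disjoint caps containing no endpoint, and there are at least $(\Lambda-4m-2)/2$ of them. ■

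The next result shows that $O(K)$ lines can display about $K^2/m$ copies of the seed.

> **Main Lemma.** Take segments as in the Seed Lemma. Let $K$ be a multiple of $m$ with $K\ge4m$ and $K\ge\max_s\sigma_s$. There is a pair of lists, each of $7K$ affine functions of one variable, whose gap has at least $\lambda K^2/(2m)$ disjoint caps.

Think of the variable $t$ as time. There will be $K$ periods, each containing $K/m$ short slots, and at least half of the slots will show a copy of the seed. A segment is represented by the difference of two almost stationary functions, $Q_l-P_j$. It is switched on when a moving function passes $Q_l$, and off when another passes $P_j$. The moving functions have speeds 1 and 2, so the same two switches serve a new pair $(j,l)$ in every period.

**Proof:** Put $\eta=1/(10K)$ and $\Delta=m\eta$. For integers $0\le u<K$ and $0\le v<K/m$, *slot* $(u,v)$ consists of the times
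$$t=u+\tau,\qquad \tau=\Delta(v+\xi),\qquad 0<\xi<1. \tag{2}$$
The slots are disjoint, and $0<\tau<1/10$.

*The lists.* By (ii), the numbers $i=\sigma_s+mv$ are distinct for distinct $(s,v)$. They lie in $\{1,\dots,2K\}$. For such an $i$ put $\tau_i^\pm=\Delta(v+\xi_s^\pm)$. For all other $i\in\{1,\dots,2K\}$ put $\tau_i^\pm=0$. Define functions on the integers by
$$\psi(l)=\sum_{s=1}^m\Big(\Delta c_s+\frac{\eta\sigma_s^2}{2}\Big)(l\bmod\pi_s),$$
$$p(j)=-\frac{(1+\eta)j^2}{2},\qquad q(l)=\psi(l)-\frac{(1+2\eta)l^2}{2},$$
where $l\bmod\pi_s$ is the least nonnegative residue. The list $A$ consists of
$$\begin{aligned}
P_j(t)&=j+\varepsilon p(j), && 1-2K\le j\le2K,\\
O_i(t)&=i-2(t-\tau_i^+), && 1\le i\le 2K,\\
Z_r(t)&=V\,(r-\tfrac12-t), && 1\le r\le K.
\end{aligned}$$
The list $B$ consists of $K+1$ copies of a constant $V'$, together with
$$\begin{aligned}
Q_l(t)&=l+\varepsilon\,(lt+q(l)), && 2-2K\le l\le2K,\\
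I_i(t)&=i-(t-\tau_i^-), && 1\le i\le2K.
\end{aligned}$$
Each list has $7K$ members. Take $\varepsilon>0$ so small that the terms containing it are less than $1/10$ in size on $[0,K]$; it will be reduced further below. Take $V$ so large that, at the times (2), $Z_1,\dots,Z_u$ lie below all the $P,O,Q,I$ by more than $K+1$, and the other $Z_r$ lie above them. Take $V'$ above all the other functions on $[0,K]$ by more than $K+1$.

*The sorted order.* Fix a time (2). Give the *label* $i$ to $O_i$, $I_i$, $P_{i-2u}$ and $Q_{i-u}$, whenever these exist. A member of $A$ with label $i$ is within $1/5$ of $i-2u$. A member of $B$ with label $i$ is within $1/10$ of $i-u$. In increasing order the lists therefore read as follows.

| | bottom | single labels | double labels | single labels | top |
|---|---|---|---|---|---|
| $A$ | $u$ of the $Z_r$ | $1-2K+2u,\dots,0$ | $1,1,\dots,2K,2K$ | $2K+1,\dots,2K+2u$ | $K-u$ of the $Z_r$ |
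| $B$ | none | $2-2K+u,\dots,0$ | $1,1,\dots,2K,2K$ | $2K+1,\dots,2K+u$ | $K+1$ constants |

The double labels are preceded by $2K-u$ entries in $A$ and by $2K-u-1$ entries in $B$. So for $1\le i\le2K$, the lower entry with label $i$ in $A$ has the same rank as the upper entry with label $i$ in $B$. Their difference is
$$d_i=\max(Q_{i-u},I_i)-\min(P_{i-2u},O_i).$$
At every other rank, either the label in $B$ exceeds the label in $A$ by one, or the entry of $A$ is a low $Z_r$, or the entry of $B$ is $V'$. In each case the difference is at least $u+7/10$.

*The switches.* At $\varepsilon=0$ we would have
$$d_i=u+\max(\tau_i^--\tau,0)+2\max(\tau-\tau_i^+,0).$$
Restrict $\xi$ to the union of the caps in (iii). This set is compact, lies under the segments, and contains no endpoint. Hence $\tau$ is bounded away from all the $\tau_i^\pm$. Moreover $\tau_i^-<\tau<\tau_i^+$ exactly when $i=\sigma_s+mv$ for a segment $s$ lying over $\xi$.

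For these $i$ and small $\varepsilon$ we have $d_i=Q_{i-u}-P_{i-2u}=u+O(\varepsilon)$. All other differences exceed $u$ by an amount that stays bounded away from zero as $\varepsilon\to0$. Write $l=mv-u$ and $j=mv-2u$. For one sufficiently small $\varepsilon$, in all slots and for all such $\xi$,
$$D(t)=\min_{s:\ \xi_s^-<\xi<\xi_s^+}\big(Q_{l+\sigma_s}(t)-P_{j+\sigma_s}(t)\big). \tag{3}$$

*The copies.* Call the slot *good* if $l\not\equiv-1\pmod{\pi_s}$ for every $s$. In a good slot, (ii) gives
$$\psi(l+\sigma_s)-\psi(l)=\Delta c_s+\eta\sigma_s^2/2 .$$
Also $(1+2\eta)l-(1+\eta)j=u+\Delta v$. Expanding the squares in $p$ and $q$, we find
$$\begin{aligned}
&(Q_{l+\sigma_s}-P_{j+\sigma_s})-(Q_l-P_j)\\
&\quad=\varepsilon\Big[\sigma_s\big(t-(1+2\eta)l+(1+\eta)j\big)-\frac{\eta\sigma_s^2}{2}+\psi(l+\sigma_s)-\psi(l)\Big]\\
&\quad=\varepsilon\Delta\,(\sigma_s\xi+c_s).
\end{aligned}$$
So by (3), $D$ is the affine function $Q_l-P_j$ plus $\varepsilon\Delta$ times the envelope of the seed. Each good slot therefore contains $\lambda$ disjoint caps of $D$.

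For fixed $v$, the number $l$ runs through $K$ consecutive integers as $u$ varies. At most $\sum_s(K/\pi_s+1)\le K/4+m\le K/2$ of them give a slot that is not good. Thus at least $K^2/(2m)$ slots are good. ■

Given a large $\nu$, take $m=\lfloor c\sqrt{\log\log\nu}\rfloor$, with $c>0$ small enough that the slopes in (i) are at most $\sqrt\nu$. Let $K$ be the largest multiple of $m$ with $7K\le\nu$. Since $\alpha(m)\ge\alpha(\nu)-O(1)$, we conclude that
$$\text{some pair of lists of length at most }\nu\text{ has a gap with }\Omega(\nu^2\alpha(\nu))\text{ disjoint caps.} \tag{4}$$
With the Reduction Lemma, this proves the lower bound of the Theorem for $k=1$.

Call an interval of slopes a *valid wedge* if one fixed pair of points bounds a shortest half throughout it.

> **Corollary.** There are $n$ points in general position in the plane for which $\Omega(n^2\alpha(n))$ valid wedges are needed to cover all real slopes, and for which the best intercept has $\Omega(n^2\alpha(n))$ jumps.

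**Proof:** An open set of data contains data in general position. For these $g>0$, so $g$ is affine on each valid wedge, which gives the first claim. At most $\binom n2$ breakpoints of $g$ occur where two of the $z_i$ are equal. At every other breakpoint the order of the $z_i$ is locally fixed and the minimizing $j$ in (1) changes. The midpoint $(z_{(j)}+z_{(j+h-1)})/2$ then jumps. ■

## 3 GENERALIZATION TO $k$ DIMENSIONS

### The lower bound

Put $\nu=\lfloor n/(2k)\rfloor$, and let $D$ be the gap in (4). Scale its lists so that $|\varphi|<1$ on $J$ for each of the caps $(J,\varphi)$.

Next take $\nu-1$ affine functions of one variable with $\binom{\nu-1}2$ distinct crossing times. Form one list by adding a very low constant to them, and a second list by adding a very high constant. Over the range of the crossing times, the gap of this pair is the least distance between two of the functions. It is zero at each crossing time and positive between them. Multiply both lists by a large number and subtract 1 from the second list. The new gap $D^*$ equals $-1$ at every crossing time and exceeds 1 somewhere between any two consecutive ones.

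Now consider
$$F(\beta)=\min\big(D(\beta_1),D^*(\beta_2),\dots,D^*(\beta_k)\big).$$
Let $(J,\varphi)$ be one of the caps of $D$, and let $J_2,\dots,J_k$ be closed intervals between consecutive crossing times. On an open subset of $J\times J_2\times\dots\times J_k$ we have $F=\varphi(\beta_1)$. On the boundary of this box, either $D(\beta_1)<\varphi(\beta_1)$ or some $D^*(\beta_d)=-1<\varphi(\beta_1)$. So the box is a cap. There are $\Omega(\nu^2\alpha(\nu)\cdot\nu^{2(k-1)})$ such caps, all disjoint, and the Reduction Lemma gives the lower bound of the Theorem. ■

### The upper bound

The data are now arbitrary. We use two more published results.

* (Hart and Sharir [9].) The lower envelope of $N$ segments has $O(N\alpha(N))$ linear parts.
* (The zone theorem [5].) In an arrangement of $N$ hyperplanes in $\mathbb R^k$, the cells having a facet on a given hyperplane have $O(N^{k-1})$ faces in total, of all dimensions.

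Following Pach and Sharir [11], we insert hyperplanes one at a time and charge each region that is cut to a problem of lower dimension. We use a random order, as in Clarkson and Shor [3]. What is special to the profile is property (5) below.

For each pair $\{p,q\}$ with $x_p\ne x_q$, call the hyperplane $z_p=z_q$ a *wall involving* $p$ and $q$. Walls of different pairs are counted separately even if they coincide. Let $M\le\binom n2$ be their number. For $\beta$ on no wall, rank the $z_i(\beta)$, breaking ties between identical data points by index. Let $S(\beta)$ be the set of pairs $(p,q)$ in which the rank of $q$ exceeds that of $p$ by $h-1$. Then $|S(\beta)|\le n$, and $g(\beta)$ is the least value of $z_q-z_p$ over $S(\beta)$.

A point's rank can change only across a wall involving that point. Each wall involves two points, and each point is in at most two pairs of $S(\beta)$. Hence:

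(5) *Given $\beta$ and a set of $N$ walls, all but at most $4N$ pairs of $S(\beta)$ belong to $S(\beta')$ simultaneously for all $\beta'$ that lie on no wall and are separated from $\beta$ only by walls of that set.*

A set $R$ of walls cuts $\mathbb R^k$ into open convex *cells*. For a cell $C$, let $\kappa(C)$ be the number of walls that meet $C$, and let $S_C$ be the intersection of the sets $S(\beta)$ over $\beta\in C$ on no wall. Call a set $T$ of pairs *admissible* for $C$ if $S_C\subseteq T\subseteq S(\beta)$ for some such $\beta$. By (5),
$$|T\setminus S_C|\le4\kappa(C). \tag{6}$$

Let $U$ be a relatively open convex subset of a flat $L$. Restrict the functions $z_q-z_p$, $(p,q)\in T$, to $L$. Let $e(T,U)$ be the number of distinct restrictions that are minimal on some nonempty relatively open subset of $U$. Adding a pair to $T$ increases $e(T,U)$ by at most one. If $\dim L\ge2$ and a wall $W$ cuts $U$ into two nonempty parts $U^\pm$, then
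$$e(T,U^+)+e(T,U^-)\le e(T,U)+e(T,U\cap W). \tag{7}$$
Indeed, a function counted on both sides is strictly below all the other distinct restrictions on a convex open subset of $U$ that meets $W$. Different such functions are therefore counted separately in $e(T,U\cap W)$.

Summing over the cells $C$ of $R$ that meet $L$, define
$$\Psi(L,R)=\sum_C\ \max_{T\text{ admissible for }C}e(T,C\cap L),\qquad \Gamma(L,R)=\sum_C\kappa(C).$$
When $R$ contains all the walls, $\Psi(\mathbb R^k,R)$ counts open convex regions on which $g$ is affine and whose union is dense. It is then an upper bound for the number of pieces.

> **Cutting Lemma.** (a) If $L$ is a line, then $\Psi(L,R)=O\big((n^2+\Gamma(L,R))\,\alpha(n)\big)$.
>
> (b) If $\dim L\ge2$ and $W$ is a wall not in $R$, then
> $$\Psi(L,R\cup\{W\})\le\Psi(L,R)+\Psi(L\cap W,R)+8\,\Gamma(L\cap W,R).$$
> The last two terms may be omitted if $L\cap W$ is empty or equals $L$.

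**Proof:** (a) If a wall of $R$ contains $L$, then $\Psi=0$. Otherwise let $C_1,C_2,\dots$ be the cells met by $L$, in order, with maximizing sets $T_1,T_2,\dots$. Consider a wall that separates a point of $C_i$ from a point of $C_{i+1}$. Either it meets one of these cells, or it crosses $L$ at the common endpoint of $C_i\cap L$ and $C_{i+1}\cap L$. A given wall does the latter for at most one $i$. So (5) gives
$$|T_1|+\sum_i|T_{i+1}\setminus T_i|\le n+8\,\Gamma(L,R)+4M.$$
For each pair $(p,q)$ and each maximal run of consecutive $T_i$ containing it, draw the graph of $z_q-z_p$ over that part of $L$. The left side above counts these segments, and it is $O(n^4)$. Apply [9] to them. The boundaries of the cells add at most $M$ further subdivisions, and (a) follows.

(b) Consider a cell $C$ of $R$ that meets $L$. A set admissible for a subcell of $C$ is admissible for $C$. So if at most one subcell meets $L$, the contribution of $C$ does not increase.

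Otherwise $W$ cuts $C\cap L$. Let $T^\pm$ be maximizing sets for the two subcells $C^\pm$. Then $T=T^+\cap T^-$ is admissible for $C$, and $|T^\pm\setminus T|\le4\kappa(C)$ by (6). By (7),
$$e(T^+,C^+\cap L)+e(T^-,C^-\cap L)\le e(T,C\cap L)+e(T,C\cap L\cap W)+8\kappa(C).$$
Sum over $C$. ■

For $k=1$, take $R$ to be all the walls. Then $\Gamma=0$, and (a) is the required upper bound.

For $k\ge2$, put the walls in uniformly random order $W_1,\dots,W_M$. For $0\le i\le k-1$ and $0\le r\le M-i$, let
$$L=W_1\cap\dots\cap W_i,\qquad R=\{W_{i+1},\dots,W_{i+r}\},$$
with $L=\mathbb R^k$ when $i=0$. Let $\Psi_i(r)$ and $\Gamma_i(r)$ be the expectations of $\Psi(L,R)$ and $\Gamma(L,R)$, counting these as zero unless $L$ is a flat of codimension $i$. We bound $\Gamma_i$ by summing the zone theorem over all hyperplanes, a device familiar from work on sums of squares of cell complexities [1].

> **Averaging Lemma.** For $1\le i\le k-1$ and all $r$, we have $\Gamma_i(r)=O(n^{2(k-i)})$.

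**Proof:** The flat $L$ meets $O((r+1)^{k-i})$ cells of $R$, so the walls $W_1,\dots,W_i$ contribute $O(n^{2(k-i)})$ to $\Gamma$. The walls of $R$ contribute nothing. By symmetry among the remaining walls, it suffices to show that the expected number of cells meeting both $L$ and $W'=W_{i+r+1}$ is $O((r+1)^{k-i-1})$.

Condition on the set $R^*$ of the first $r+i+1$ walls. There are at least $(r+1)^{i+1}$ equally likely choices of $(W_1,\dots,W_i,W')$ from it. We show that, over all choices together, the number of cells in question is $O((r+1)^k)$.

Take such a choice and such a cell $C$. Pick generic points $\beta\in C\cap L$ and $\beta'\in C\cap W'$. No wall of $R^*$ strictly separates them, since the walls of $R$ miss $C$ and each of the others contains one of the two points. Hence any cell $C^*$ of $R^*$ with their midpoint in its closure has both points in its closure. Such a cell lies in $C$, has a face spanning $L$, and has a facet on $W'$.

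By the zone theorem, there are $O((r+1)^k)$ triples consisting of a cell of $R^*$, one of its faces, and a hyperplane containing one of its facets. Each triple arises only $O(1)$ times. For no wall of $R$ contains $L$ or coincides with $W'$, so at most $i+1$ walls of $R^*$ do either. This leaves $O(1)$ possibilities for $(W_1,\dots,W_i,W')$, and then $C$ is determined by $C^*$. ■

We can now finish the proof of the Theorem. Part (a) of the Cutting Lemma and the Averaging Lemma give $\Psi_{k-1}(r)=O(n^2\alpha(n))$ for all $r$. For $i\le k-2$, part (b) and the symmetry of the random order give
$$\Psi_i(0)\le n,\qquad \Psi_i(r+1)\le\Psi_i(r)+\Psi_{i+1}(r)+8\,\Gamma_{i+1}(r).$$
There are fewer than $n^2$ steps, so downward induction on $i$ yields $\Psi_i(r)=O(n^{2(k-i)}\alpha(n))$. The number of pieces is at most $\Psi_0(M)=O(n^{2k}\alpha(n))$. ■

The upper bound did not use the value of $h$, so it also holds when the median is replaced by any other order statistic of the absolute residuals.
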